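# The exact efficiency gain in transporting causal effects when covariates and mediators take many values

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowing the variables through which two populations differ lowers the semiparametric efficiency bound for a transported effect. That bound presumes that the strata of these variables are well populated. We find the bound that holds at the actual sample size, with no condition on the number or sizes of the strata. In every decomposable graphical model on finite state spaces, the maximum likelihood estimator of a bounded mean attains the local minimax variance up to $O(n^{-c})$, uniformly over all state spaces and all distributions. For a chain of covariates or mediators the variance is explicit: it is the classical bound plus interaction terms, each damped by one occupancy factor for every variable it crosses. For transport under known study heterogeneity, a stratum of probability $p$ delivers the fraction $1-\{1-(1-p)^n\}/(np)$ of its classical gain, and no estimator does better. We also prove asymptotic normality and give a consistent variance estimator.

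## 1 Introduction

Effects transported from a source to a target population are often imprecisely estimated, and structural knowledge is the usual remedy. Rudolph et al. (2025) and Zhang et al. (2026) showed that precision improves when the analyst knows which covariates $V$ account for the baseline differences between the populations. Zhang et al. also allowed mediators and intermediate confounders, and computed the reduction in the efficiency bound. Similar reductions follow from other conditional independences (Schick and Wefelmeyer, 2002; Rotnitzky and Smucler, 2020; Li and Luedtke, 2023).

These calculations fix the distribution and let $n$ grow, so every stratum of $V$ eventually fills. Applications can be far from this limit. In the hearing trial analyzed by Zhang et al., $V$ has fourteen components. Variables such as clinic, occupation or census tract may have only a few subjects per level. Robins and Ritov (1997) argued that classical bounds mislead in such settings and called for a theory that accounts for dimension. The question is how much of the promised gain any estimator can deliver without smoothing assumptions.

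We answer it for all decomposable graphical models. Our first contribution is a local minimax theorem whose error does not depend on the state spaces or on the distribution. It needs no positivity, and it applies when the nuisance functions cannot be estimated consistently. It covers all estimators, including irregular ones. Our second contribution is an explicit form of the bound for chains, which gives the exact gain for transported effects. Our third is Wald inference that remains valid with any number of strata.

The closest work is of three kinds. Unbiased estimators are asymptotically efficient in fixed exponential families (Portnoy, 1977), though not in every model (Pfanzagl, 1993). Bounds for independent small strata with random parameters follow from mixture theory (Lindsay, 1983; van der Vaart, 1988), and Angrist and Hahn (2004) compared treatment effect estimators in that regime. That theory does not cover several conditioning variables, whose strata are linked through the subjects. Finally, Zeng et al. (2024) derived rates with many strata, Yin and Wang (2020) reached the classical bound in tabular sequential models with well-visited states, and Escanciano and Terschuur (2026) minimized variance among second-order orthogonal moments. To our knowledge, the exact minimax variance for arbitrary strata was not known.

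Section 2 describes the causal model. Section 3 presents the efficiency theory, and Section 4 the estimator and its weak convergence. Section 5 gives numerical values and Section 6 discusses limitations. Proofs are in the Appendix.

## 2 Causal model and identification

### 2.1 Preliminaries on transport with mediators

We observe $n$ independent copies of $O=(S,W,A,Z,M,S\times Y)$. Here $S=1$ marks the source and $S=0$ the target, $W$ holds baseline covariates, $A$ is a binary treatment, $Z$ an intermediate confounder, $M$ a mediator, and $Y\in[0,1]$ the outcome. Let
$$h(a,w)=\sum_{z,m}\mathsf E(Y\mid a,w,z,m,S=1)\,\mathsf P(z,m\mid a,w,S=0),\qquad f(w)=h(1,w)-h(0,w).$$
Suppose that the outcome regression is shared by the populations, that treatment is unconfounded in the target, and that positivity holds. The target average treatment effect is then $\theta=\mathsf E\{f(W)\mid S=0\}$ (Rudolph and van der Laan, 2017; Zhang et al., 2026).

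All variables take finitely many values. Unless stated otherwise, their ranges may be arbitrarily large and may change with $n$. A continuous measurement recorded to any finite precision is included.

### 2.2 Known study heterogeneity with many strata

**A1 (Known study heterogeneity).** $W=(V,U)$ and $S\perp\!\!\!\perp U\mid V$.

**A2 (Coarse downstream mechanisms).** $(A,Z,M,Y)\perp\!\!\!\perp V\mid (S,U)$, and $(S,U,A,Z,M,S\times Y)$ has a fixed finite range with cell probabilities at least $c_0>0$.

Under A2, we compute $f$ with $U$ in place of $W$. This keeps $\theta$ estimable at the root-$n$ rate however fine $V$ is. The vector $U$ may contain coarse functions of $V$.

Write $\pi_0=\mathsf P(S=0)$, $e_S(V)=\mathsf P(S=1\mid V)$ and
$$G(V)=\pi_0^{-2}\,e_S(V)\{1-e_S(V)\}\operatorname{Var}\{f(U)\mid V\}.$$
By Lemma 1 of Zhang et al. (2026), the classical gain from A1 is $\mathsf E\,G(V)$.

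### 2.3 Chains of mediators and general trees

Assumption A1 says that $(S,V,U)$ is a Markov chain. More generally, take a rooted tree on nodes $0,1,\dots,L$ in which node $t\ge1$ has parent $t^-<t$. The root $X_0$ is a constant. Let $\mathcal M$ consist of the laws
$$P(x)=\prod_{t=1}^L p_t(x_t\mid x_{t^-}),$$
with zeros allowed. Every decomposable graphical model has this form, with the cliques and separators of a junction tree as nodes (Lauritzen, 1996).

**A3 (Tree model with a coarse downstream block).** $O=(X,H)$ with $X\sim P\in\mathcal M$. Given $X$, the law $\eta$ of $H$ depends only on a known summary $B=B(X)$. The pair $(B,H)$ has a fixed finite range with cell probabilities at least $c_0$. The estimand is $\theta=\Theta(\text{law of }(B,H))$, for a fixed function $\Theta$ with $|\Theta|\le1$ that is twice continuously differentiable on positive laws.

Assumptions A1 and A2 give A3 with $X=(S,V,U)$, $B=(S,U)$ and $H=(A,Z,M,S\times Y)$. A randomized trial with a chain of mediators $(S,A)\to M_1\to\dots\to M_k\to Y$ gives A3 with $B=(S,A,M_k)$ and $H=S\times Y$. There, $M_1,\dots,M_{k-1}$ may have any number of levels.

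## 3 Efficiency theory

### 3.1 The bound for arbitrary strata

Superscripts index subjects, and $P\varphi=\sum_xP(x)\varphi(x)$. Let $N(\cdot)$ denote sample counts. The maximum likelihood estimator in $\mathcal M$ is
$$\hat P(x)=\prod_{t=1}^L\frac{N(x_{t^-},x_t)}{N(x_{t^-})},\qquad 0/0=0 .$$
Define
$$v_n(P,\varphi)=n\operatorname{Var}_P(\hat P\varphi).$$
For a set $I$ of subjects, let $\Phi(I)=|I|\,\hat P_I\varphi$, where $\hat P_I$ uses only those subjects. Write $\nabla_i\Phi(I)=\Phi(I)-\Phi(I\setminus\{i\})$. We omit $I$ for the full sample.

**Lemma 1 (Unbiasedness and stability).** Let $P,Q\in\mathcal M$ and $|\varphi|\le1$. There is a constant $C$, depending only on $L$, such that:

1. $\hat P\varphi$ is the conditional mean of $\varphi(X^1)$ given the edge counts. Hence it is unbiased and $v_n(P,\varphi)\le\operatorname{Var}_P\varphi$.
2. For every sample and every $j$, $|\nabla_j\Phi|\le C$ and $\sum_{i\ne j}|\nabla_i\nabla_j\Phi|\le C$.
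3. $|v_n(Q,\varphi)-v_n(P,\varphi)|\le C\|Q-P\|_1$.

Part 1 is classical. The proof is in Appendix A.1.

With more parameters than subjects, one might expect shrinkage or pooling of strata to improve on an unbiased estimator. Our main theorem shows that they cannot do so at first order. Fix $\epsilon\in(0,1/8]$ and let
$$\mathcal N(P)=\{Q\in\mathcal M:\ Q\ll P,\ \|Q-P\|_1\le n^{-1/2+\epsilon}\}.$$

**Theorem 1 (Local minimax variance in any dimension).** There are $c,C>0$, depending only on $L$ and $\epsilon$, such that for every $n$, all finite state spaces, every $P\in\mathcal M$ and every $|\varphi|\le1$,
$$\Big|\inf_T\sup_{Q\in\mathcal N(P)}n\,\mathsf E_Q(T-Q\varphi)^2-v_n(P,\varphi)\Big|\le Cn^{-c}.$$
The infimum is over all estimators, including those that use $P$. The estimator $\hat P\varphi$ attains it up to $Cn^{-c}$.

The proof is in Appendices A.3 and A.4. The requirement $Q\ll P$ means that the lower bound respects all structural zeros.

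The classical proof of a local minimax theorem uses a smooth submodel whose score is the efficient influence function. Here the score must be $\hat P\varphi$ itself, which is not an average over subjects. We produce it with a path of priors. Each prior alters about $\sqrt n$ randomly located trajectories. Added mass along a trajectory generates the numerators of $\hat P$. Random thinning of its strata generates the denominators, through $\int_0^1s^{N-1}ds=1/N$.

### 3.2 Explicit form for chains

Suppose $t^-=t-1$. Let $E_{ij}\varphi=\mathsf E(\varphi\mid X_i,\dots,X_j)$. For $j-i\ge2$, define the interaction
$$\varphi_{ij}=(E_{ij}-E_{i+1,j}-E_{i,j-1}+E_{i+1,j-1})\varphi,$$
and let $\varphi_0=\varphi-\sum_{j-i\ge2}\varphi_{ij}$. These terms are orthogonal, and $\operatorname{Var}\varphi_0$ is the classical efficiency bound. Define the occupancy factor
$$\kappa_n(p)=\frac{1-(1-p)^n}{np}\le\min\Big(1,\frac1{np}\Big).$$
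We write $\kappa_n(X_t)$ for its value at the probability of the stratum containing $X_t$.

**Theorem 2 (Explicit bound).** Let $|\varphi|\le1$. If $\Gamma^{-1}\le p_t(b\mid a)/P(X_t=b)\le\Gamma$ for all $t,a,b$, then
$$v_n(P,\varphi)=\operatorname{Var}\varphi_0+\sum_{j-i\ge2}\mathsf E\Big[\varphi_{ij}^2\prod_{i<t<j}\kappa_n(X_t)\Big]+O(1/n),$$
with a constant depending only on $L$ and $\Gamma$. For $L=3$, the formula holds with no error term for every $P\in\mathcal M$.

The proof is in Appendix A.2. Setting every factor to zero gives the semiparametric bound. Setting every factor to one gives the nonparametric bound $\operatorname{Var}\varphi$.

### 3.3 Efficiency gains for transported effects

Under A3, let $\mathsf D(B,H)$ be the nonparametric influence function of $\Theta$. Put $\mathsf D_1=\mathsf E(\mathsf D\mid B)$ and
$$\sigma_n^2=\mathsf E(\mathsf D-\mathsf D_1)^2+v_n(P,\mathsf D_1).$$

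**Theorem 3 (Bound for transported effects).** Assume A3. Over the laws $(Q,\eta')$ with $Q\in\mathcal N(P)$ and $\max|\eta'-\eta|\le n^{-1/2+\epsilon}$, the minimax value of $n$ times the mean squared error for $\theta$ is $\sigma_n^2+O(n^{-c})$. The estimator $\hat\theta$ of Section 4 attains it. The constants do not depend on $P$ or on the state spaces of $X$.

**Corollary 1 (Exact gain from known heterogeneity).** Under A1 and A2,
$$\sigma_n^2=\operatorname{Var}\mathsf D-\mathsf E\big[\{1-\kappa_n(V)\}\,G(V)\big].$$
The classical bound is therefore attainable up to $o(1)$ if and only if $\mathsf E\{\kappa_n(V)G(V)\}\to0$.

Both proofs are in Appendix A.4. Let $K_n$ be the number of distinct values of $V$ in the sample. Then $\mathsf E\,\kappa_n(V)=\mathsf EK_n/n$. When $G$ is constant, the attainable share of the classical gain is thus
$$1-\mathsf EK_n/n .$$
With $K$ equal strata, the full gain requires exactly $K=o(n)$, and the gain vanishes when $K/n\to\infty$. By comparison, the usual product-rate condition applied to saturated fits requires $K=o(\sqrt n)$.

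## 4 Proposed estimator

**Step 1.** Compute $\hat P$ and the empirical conditional law $\hat\eta$ of $H$ given $B$.

**Step 2.** Let $\hat\theta$ be $\Theta$ evaluated at the law of $(B,H)$ implied by $(\hat P,\hat\eta)$. Set $\hat\theta=0$ if a cell of $(B,H)$ is empty.

**Step 3.** Evaluate $\hat{\mathsf D}$ and $\hat{\mathsf D}_1$ at the same law. Holding $\varphi=\hat{\mathsf D}_1$ fixed, compute
$$\hat v=\frac1n\sum_i\varphi(X^i)\nabla_i\Phi-(\hat P\varphi)^2,\qquad \hat\sigma^2=\hat v+\frac1n\sum_i(\hat{\mathsf D}-\hat{\mathsf D}_1)^2(O^i).$$

Under A1 and A2, $\hat\theta$ averages $\hat f(U)$ over all subjects in each stratum of $V$, and then averages over target subjects. This is the plug-in estimator of Zhang et al. (2026) with saturated fits and no sample splitting. Step 3 replaces the variance of the efficient influence function, which is too small when strata are sparse.

**Theorem 4 (Weak convergence).** Along any sequence of state spaces and laws satisfying A3 with $\liminf\sigma_n^2>0$, we have $\sqrt n(\hat\theta-\theta)/\hat\sigma\xrightarrow{d}N(0,1)$.

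The proof is in Appendix A.5.

## 5 Numerical illustration

With equal strata and $\mu$ expected subjects per stratum, the occupancy factor tends to $\kappa=(1-e^{-\mu})/\mu$.

For a chain of mediators, let $X_1$ be a randomized binary treatment and $X_L$ a binary endpoint. Make every $X_t$ uniform, and give half of its levels each sign $\chi_t=\pm1$. Take $p_t$ proportional to $1+\rho\chi_{t-1}\chi_t$ with $|\rho|<1$. The risk difference has influence function $\varphi-P\varphi$, where $\varphi=\chi_1\chi_L$. For $d=j-i$,
$$\varphi_{ij}=\rho^{L-1-d}(\chi_i-\rho\chi_{i+1})(\chi_j-\rho\chi_{j-1}).$$
The bound therefore tends to
$$(L-1)\rho^{2(L-2)}(1-\rho^2)+(1-\rho^2)^2\sum_{d=2}^{L-1}(L-d)\rho^{2(L-1-d)}\kappa^{d-1}.$$
Its ratio to the classical bound grows exponentially in $L$ exactly when $\kappa>\rho^2$.

**Table 1.** Limiting values of the bounds.

| Subjects per stratum $\mu$ | $\to0$ | 0.5 | 1 | 2 | 5 | 20 | $\to\infty$ |
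|---|---|---|---|---|---|---|---|
| Attainable share of the gain from A1 | 0 | 0.21 | 0.37 | 0.57 | 0.80 | 0.95 | 1 |
| Bound with three mediators, $\rho=1/2$ | 0.996 | 0.578 | 0.368 | 0.190 | 0.083 | 0.053 | 0.047 |

With two subjects per stratum, the mediators reduce the variance about fivefold. The classical bound promises a reduction of about twentyfold.

## 6 Discussion

Without smoothing assumptions, the value of a conditional independence depends on how often subjects share a stratum, and maximum likelihood extracts all of it. A larger gain that holds uniformly must come from further assumptions relating different strata.

Two restrictions remain. Our proof needs a decomposable model for the variables with many levels. Theorem 3 also needs the downstream block to depend on them through a summary of fixed size. We do not determine the bound when a partly missing outcome depends freely on a variable with many levels.

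## A Appendix

### A.1 Unbiasedness and stability

*Part 1.* The likelihood depends only on the edge counts. Given these counts, the sample is uniform on the arrays that produce them. Build such an array one node at a time, by ordering the values of $X_t$ within each stratum of $X_{t^-}$. The number of choices at each step does not depend on earlier choices. The first record therefore has conditional law $\hat P$. By symmetry, $\hat P\varphi$ is also the conditional mean of the sample average of $\varphi$, which gives the variance bound.

It follows that the edge marginals of $\hat P$ are empirical. Its marginal on a connected subtree is the maximum likelihood estimator for that subtree.

*Part 2.* Independently for each $t$, let $\sigma_t$ be a uniform permutation of the subjects that preserves $X_{t^-}$. Define donors by $d_0(k)=k$ and $d_t(k)=\sigma_t(d_{t^-}(k))$. Given the sample, the record $(X_t^{d_t(k)})_t$ has law $\hat P$. Thus $\Phi$ is the mean over $\sigma$ of the sum of $\varphi$ over these $n$ records.

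The same holds for $\Phi(I)$ if we sum over $k\in I$ and let each permutation skip the subjects outside $I$. This is because the induced permutations are again uniform.

Join each $k$ to every $\sigma_t(k)$, which gives a graph of degree at most $2L$. When at most two subjects are deleted, deleting $j$ affects the $k$th term only if $k$ is within distance $3L$ of $j$. For fixed $\sigma$, first and second differences are therefore bounded. Second differences vanish unless $i$ and $j$ are within distance $6L$. Averaging over $\sigma$ proves the claim.

*Part 3.* By part 1, $v_n(P,\varphi)=\operatorname{Cov}\{\Phi,\varphi(X^1)\}$. Since $\Phi-\nabla_1\Phi$ is independent of $X^1$ and $\mathsf E\nabla_1\Phi=P\varphi$,
$$v_n(P,\varphi)=\mathsf E_P\{\varphi(X^1)\nabla_1\Phi\}-(P\varphi)^2. \tag{1}$$
Differentiate the expectation along $(1-u)P+uQ$. Subject 1 contributes at most $C\|Q-P\|_1$. Each other subject contributes
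$$\sum_y(Q-P)(y)\,\mathsf E\{\varphi(X^1)\nabla_1\nabla_2\Phi\mid X^2=y\}.$$
By exchangeability and part 2, $\mathsf E(|\nabla_1\nabla_2\Phi|\mid X^2=y)\le C/(n-1)$. Summing over subjects finishes the proof. ∎

### A.2 Explicit bound for chains

Telescoping gives $\varphi_0=\sum_{t<L}E_{t,t+1}\varphi-\sum_{1<t<L}E_{tt}\varphi$. This is a sum of edge functions, so $\hat P\varphi_0$ is a sample average.

By the Markov property, $\varphi_{ij}$ has mean zero given $(X_t)_{t<j}$ and also given $(X_t)_{t>i}$. It is thus orthogonal to all edge functions and to the other interactions. By Lemma 1,
$$\operatorname{Cov}(\hat Pg,\hat Pg')=\operatorname{Cov}\{\hat Pg,g'(X^1)\}.$$
Since $\hat P\varphi_{ij}$ uses only nodes $i,\dots,j$, this identity shows that the estimated components are uncorrelated.

It remains to compute $v_n(P,g)=\mathsf E\{g(X^1)\,n\hat Pg\}$ for $g=\varphi_{ij}$. Let $u_t$ be the subject who supplies the edge $(t-1,t)$. Then
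$$n\hat Pg=\sum_{u_{i+1},\dots,u_j}g\big(X_i^{u_{i+1}},X_{i+1}^{u_{i+1}},\dots,X_j^{u_j}\big)\prod_{i<t<j}\frac{1\{X_t^{u_t}=X_t^{u_{t+1}}\}}{N(X_t^{u_t})}.$$
After multiplication by $g(X^1)$, a term has mean zero unless $u_{i+1}=u_j=1$, by the two centering properties. The term with every $u_t=1$ contributes
$$\mathsf E\Big[g(X^1)^2\prod_{i<t<j}N(X_t^1)^{-1}\Big]. \tag{2}$$
For $L=3$ there is no other term. The identity $\mathsf E\{1+\mathrm{Bin}(n-1,p)\}^{-1}=\kappa_n(p)$ then gives the exact formula.

For general $L$, the weights describe a walk that starts at subject 1. It picks $u_{t+1}$ uniformly among the subjects who share $X_t$ with $u_t$. Each remaining term requires the walk to leave subject 1 and return.

Condition on the data before node $t$ and on $u_t\ne1$, and write $p(b)=P(X_t=b)$. The count of the other $n-2$ subjects at $b$ dominates $\mathrm{Bin}(n-2,p(b)/\Gamma)$. The probability that $u_{t+1}=1$ is therefore at most
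$$\sum_b\Gamma^2p(b)^2\frac{\Gamma}{(n-1)p(b)}=\frac{\Gamma^3}{n-1}.$$
So the remaining terms total $O(1/n)$.

Given $X^1=x$, the mean of the product in (2) is the integral over $y\in[0,1]^{j-i-1}$ of
$$\Big[\mathsf E\prod_t\big(1-y_t1\{X_t=x_t\}\big)\Big]^{n-1}.$$
The product of the occupancy factors is the integral of $[\prod_t\{1-y_tP(X_t=x_t)\}]^{n-1}$. Let $w=\sum_ty_tP(X_t=x_t)$. Both brackets equal $1-w+O(\Gamma w^2)$, and both are at most $1-w/L$. The integrands thus differ by at most $Cnw^2e^{-(n-2)w/L}\le C/n$. ∎

### A.3 Least favorable priors

Set $\ell=n^{\epsilon/(6L+4)}$ and $\beta=\ell\sqrt n$. Constants depend only on $L$ and $\epsilon$, and we take $n$ larger than such a constant.

**Proposition 1.** Let $P\in\mathcal M$ and $|\varphi|\le1$. There are priors on $\mathcal N(P)$, indexed by $\tau\in[0,\beta]$, with the following property. Let $\mathsf E_\tau$ average over $Q$ from the prior and over a sample from $Q$. For every statistic $R$, with $\|R\|_*^2=\sup_{Q\in\mathcal N(P)}\mathsf E_QR^2$,
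$$\Big|\frac{d}{d\tau}\mathsf E_\tau R-\mathsf E_\tau\{R(\hat P\varphi-Q\varphi)\}\Big|\le\frac{C\|R\|_*}{\sqrt{n\ell}}+\frac{C\|R\|_\infty}{n^2}.$$

*Proof.* We work on the support of $P$, which contains the support of $\hat P$. Write $\mu(x_t)=nP(X_t=x_t)$, and set
$$\zeta=\ell^{-2},\qquad m_0=\ell^{5L+2}\sqrt n,\qquad \delta=\ell^{6L+3}/\sqrt n .$$
Then $m_0\le n$, $\delta\le\min(n^{-1/2+\epsilon},1/\ell)$ and $\delta^2\le(n\ell)^{-1/2}$.

Call a state *large* if $\mu>\ell$, and *small* otherwise. The root is large. Identify the edge $(t^-,t)$ with $t$. For a connected set $J$ of edges, let $X_J$ denote the variables at their endpoints.

**Step 1: removing interactions across large strata.** We show that
$$\varphi=\sum_j\psi_j+r,\qquad v_n(P,r)\le C/\ell, \tag{3}$$
with at most $C$ terms, each bounded by $C$. Each $\psi_j$ is a function of $X_{J_j}$, where $J_j$ is connected and has a single top edge $t_j$. It vanishes unless $x_{t^-}$ is large for $t=t_j$ and small for every other $t\in J_j$.

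Consider a bounded function of $X_J$. Call a node *interior* if it meets at least two edges of $J$. Split the function according to which interior node is the first to be large, and keep the part on which none is large.

Let $\psi$ be the part belonging to interior node $u$. Divide $J$ into nonempty connected sets $J'$ and $J''$ that meet only at $u$. Write
$$\psi=\psi^\circ+\mathsf E(\psi\mid X_{J'})+\mathsf E(\psi\mid X_{J''})-\mathsf E(\psi\mid X_u).$$
Then $\psi^\circ$ is the interaction for the three-node chain $(X_{J'},X_u,X_{J''})$, and it vanishes when $X_u$ is small. By Theorem 2, its estimator in that chain has variance at most $C/(n\ell)$. By Lemma 1, $\hat P\psi^\circ$ is a further conditional expectation of that estimator. We put $\psi^\circ$ into $r$ and treat the other terms by induction on $|J|$.

This leaves functions that vanish unless all their interior nodes are small. Split each according to whether its top node is large. On the part where it is small, add the edge above it to $J$ and repeat. The process stops because the root is large. This proves (3).

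**Step 2: perturbations.** A *patch* is a tuple $g=(j,x,s,z)$ with $\psi_j(x)\ne0$, $s\in(0,1]^L$ and $z\in[0,\zeta]^L$. We require $z_t=0$ for $t\notin J_j$, and $s_t=1$ for $t\notin J_j\setminus\{t_j\}$. For a finite collection $\omega$ of patches, define
$$\mathsf s_t^\omega(a)=\prod_{g\in\omega:\,x_{t^-}=a}s_t,\qquad \mathsf u_t^\omega(a,b)=\sum_{g\in\omega:\,(x_{t^-},x_t)=(a,b)}\frac{z_t}{s_t\{1+\mu(a)\}}.$$
Put
$$k_t^\omega=\mathsf s_t^\omega\,(p_t+\mathsf u_t^\omega),\qquad q_\omega=\prod_tk_t^\omega,\qquad \mathcal Z(\omega)=\sum_yq_\omega(y),\qquad Q_\omega=q_\omega/\mathcal Z(\omega).$$
The law $Q_\omega$ factorizes over edges and has the same support as $P$. Hence $Q_\omega\in\mathcal M$.

Let $\mathcal G$ consist of the $\omega$ with $|\omega|\le4m_0$ and
$$\sum_{g\in\omega}P(X_t=a\mid X_u=x_u)\le\ell\{1+\mu(a)\} \tag{4}$$
for all nodes $u,t$ and all states $a$ of $t$. This set contains every single patch and is closed under deleting patches. We claim that for $\omega\in\mathcal G$ and every patch $g$,
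$$\|q_\omega-P\|_1\le C\ell|\omega|/n,\qquad \mathcal Z(\omega+g)^n\le2\,\mathcal Z(\omega)^n. \tag{5}$$

Form $\bar k_t$ by adding $\zeta/\{1+\mu(a)\}$ to $p_t(b\mid a)$ for each patch of $\omega+g$ that passes through $(a,b)$. It dominates $k_t^\omega$ and $k_t^{\omega+g}$. By (4), its row sums are at most 2.

Let $F_t(a)$ be $n$ times the entry at $a$ of the matrix product of the $\bar k_u$ along the path from the root to $t$. We show by induction that $F_t(a)\le2\{1+\mu(a)\}$. This holds at the root. Expanding by the last edge $u$ on the path that uses added mass gives
$$F_t(a)=\mu(a)+\sum_u\sum_{\omega+g}\frac{\zeta F_{u^-}(x_{u^-})}{1+\mu(x_{u^-})}P(X_t=a\mid X_u=x_u)\le\mu(a)+4L\zeta\ell\{1+\mu(a)\}.$$
This closes the induction.

Adding $g$ changes only row $x_{t^-}$ of $k_t$. It multiplies that row by $s_t$ and adds at most $\zeta/\{1+\mu(x_{t^-})\}$ to one entry. The factor $s_t$ differs from 1 only if $x_{t^-}$ is small. Telescope over $t$, bound the other factors by $\bar k$, and sum out the nodes off the path to $t$. This gives
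$$\mathcal Z(\omega+g)-\mathcal Z(\omega)\le C\zeta/n,\qquad\|q_{\omega+g}-q_\omega\|_1\le C\ell/n .$$
The second bound yields the first claim in (5), and hence $\mathcal Z(\omega)\ge1/2$. The first bound then yields the second claim. In particular $\|Q_\omega-P\|_1\le\delta$, so $Q_\omega\in\mathcal N(P)$.

Define
$$\varphi_\omega=\sum_j\psi_j\prod_{t\in J_j}\frac{p_t}{p_t+\mathsf u_t^\omega}.$$
Let $\omega_0$ be $\omega$ with every $z$ set to zero. Then $q_\omega|\varphi_\omega-\varphi_\emptyset|\le C(q_\omega-q_{\omega_0})$. By (5),
$$\sum_yq_\omega(y)\,|\varphi_\omega(y)-\varphi_\emptyset(y)|\le C\ell|\omega|/n . \tag{6}$$

**Step 3: a signed mixture of patches multiplies the likelihood by the estimator.** Let $\mathcal L_\omega=\prod_iq_\omega(X^i)$. Then
$$\frac{\mathcal L_{\omega+g}}{\mathcal L_\omega}=\prod_{t\in J_j}s_t^{N(x_{t^-})}\Big[1+\frac{z_t}{s_t\{1+\mu(x_{t^-})\}(p_t+\mathsf u_t^\omega)}\Big]^{N(x_{t^-},x_t)}.$$
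Differentiate once in each $z_t$, $t\in J_j$, at $z=0$. Then integrate each $s_t$, $t\in J_j\setminus\{t_j\}$, over $(0,1)$. The result is
$$n\hat P(x_{J_j})\prod_{t\in J_j}\frac1{\{1+\mu(x_{t^-})\}(p_t+\mathsf u_t^\omega)}. \tag{7}$$
Set
$$c_j(x)=\frac{\psi_j(x)}{\mu(x_{t_j^-})}\prod_{t\in J_j}\{1+\mu(x_{t^-})\},$$
so that $|c_j|\le C\ell^L$. Multiplying (7) by $c_j(x)P(x)$ and summing over $x$ and $j$ gives exactly $\hat P\varphi_\omega$.

We replace the derivatives by a signed measure, as in moment-matching lower bounds (Wu and Yang, 2016). Let $d=\lceil\ell\rceil$. Markov's polynomial inequality states that $|w'(0)|\le(4d^2/\zeta)\sup_{[0,\zeta/2]}|w|$ for polynomials $w$ of degree at most $d$. By the Hahn–Banach theorem, there is a signed measure $\gamma$ on $[0,\zeta/2]$ with $\|\gamma\|\le C\ell^4$ and $\int w\,d\gamma=w'(0)$ for these polynomials.

On patches of type $j$, define
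$$\xi(dg)=c_j(x)P(dx)\prod_{t\in J_j\setminus\{t_j\}}ds_t\prod_{t\in J_j}\gamma(dz_t).$$
The $x$-marginal of $|\xi|$ is at most $C\ell^{5L}P$.

The likelihood $\mathcal L_{\omega+g}$ is a polynomial in $z$ with nonnegative coefficients. On monomials whose exponents are all at most $d$, integration against $\gamma$ in each coordinate equals the mixed derivative. On $[0,\zeta/2]^{J_j}$, any other monomial is at most $2^{-d}$ times its value at $z_t\equiv\zeta$. Sum over samples and apply (5) at that value. For $\omega\in\mathcal G$, we obtain
$$\int\frac{\mathcal Z(\omega+g)^n}{\mathcal Z(\omega)^n}\,\mathsf E_{Q_{\omega+g}}R\ \xi(dg)=\mathsf E_{Q_\omega}(R\,\hat P\varphi_\omega)+O(\|R\|_\infty n^{-2}). \tag{8}$$

**Step 4: the priors.** Let $\mathcal A(\omega)=\sum_yq_\omega(y)\varphi_\omega(y)$ and
$$b(g)=\mathcal A(g)-\mathcal A(\emptyset)-\mathcal A(\emptyset)\{\mathcal Z(g)-1\}.$$
By (5) and (6), $|b|\le C\ell/n$, so $\beta|b|\le\log2$. Define
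$$\nu_\tau=e^{-\tau b}\Big(2\beta|\xi|+\xi\int_0^\tau e^{ub}\,du\Big).$$
Then $\partial_\tau\nu_\tau=\xi-b\,\nu_\tau$ and $0\le\nu_\tau\le8\beta|\xi|$. The $x$-marginal of $2\nu_\tau$ is at most $m_0P$.

The prior is the law of $Q_\omega$ when $\omega$ has distribution proportional to
$$1_{\mathcal G}(\omega)\,\mathcal Z(\omega)^n\sum_{m\ge0}\frac{\nu_\tau^{\otimes m}(d\omega)}{m!}. \tag{9}$$
The weight $\mathcal Z^n$ cancels the normalizing constant of the likelihood.

By (5), deleting a patch divides the weight $1_{\mathcal G}\mathcal Z^n$ by at most 2. For every function $w\ge0$ on patches, this gives a correlation bound of the type in Ruelle (1969):
$$\mathsf E_\tau\sum_{\omega'\subset\omega,\ |\omega'|=m}\ \prod_{g\in\omega'}w(g)\le\frac1{m!}\Big(2\int w\,d\nu_\tau\Big)^m. \tag{10}$$

Let $\Lambda$ be the left side of (4). Sum (10) over $m$ and use $e^y-1\le2y$ on $[0,1]$. This gives $\mathsf E_\tau e^{\Lambda}\le e^{2\mu(a)}$, and likewise $\mathsf E_\tau e^{|\omega|}\le e^{2m_0}$. Therefore
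$$\mathsf P_\tau\big[\Lambda>\ell\{1+\mu(a)\}-1\big]\le\frac{e^{2\mu(a)}-1}{e^{\ell\{1+\mu(a)\}-1}-1}\le C\mu(a)e^{-\ell}.$$
The values $\mu(a)$ sum to $n$ at each node. A union bound gives
$$\mathsf P_\tau(\omega+g\notin\mathcal G\text{ for some }g)\le Cne^{-\ell}. \tag{11}$$

Now integrate $\mathsf E_{Q_\omega}R$ against (9) and differentiate in $\tau$. The term $-b\nu_\tau$ inserts the factor $-\sum_{g\in\omega}b(g)$. The term $\xi$ adds one patch. By (5) and (11), we may replace $1_{\mathcal G}(\omega+g)$ by $1_{\mathcal G}(\omega)$ and then apply (8). Do the same for the constant statistic 1. The quotient rule gives
$$\frac d{d\tau}\mathsf E_\tau R=\operatorname{Cov}_\tau\Big(R,\ \hat P\varphi_\omega-\sum_{g\in\omega}b(g)\Big)+O(\|R\|_\infty n^{-2}). \tag{12}$$

**Step 5: the conditional mean of the score is almost constant.** Let
$$\Delta(\omega)=Q_\omega\varphi_\omega-\mathcal A(\emptyset)-\sum_{g\in\omega}b(g).$$
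We show that
$$\mathsf E_\tau|\Delta|\le C\delta^2. \tag{13}$$

Fix a trajectory $y$. For a patch $g$, put
$$\alpha_{gt}=(1-s_t)1\{x_{t^-}=y_{t^-}\},\qquad \alpha'_{gt}=\frac{z_t\,1\{(x_{t^-},x_t)=(y_{t^-},y_t)\}}{\{1+\mu(y_{t^-})\}\,p_t(y_t\mid y_{t^-})}.$$
At $y$ we have
$$k_t^\omega/p_t=\prod_g(1-\alpha_{gt})+\sum_g\alpha'_{gt}\prod_{g'\ne g}(1-\alpha_{g't}).$$
Expand $q_\omega(y)$ in monomials. Those involving two or more patches total, in absolute value, at most
$$P(y)\sum_{\omega'\subset\omega,\ |\omega'|\ge2}\ \prod_{g\in\omega'}w_y(g),\qquad w_y(g)=\prod_t(1+\alpha_{gt}+\alpha'_{gt})-1.$$
The same bound holds for $q_\omega\varphi_\omega$, up to a constant. Indeed, its $j$th term is obtained by setting $\alpha'_{gt}=0$ for $t\in J_j$ and multiplying by $\psi_j$.

Only small states are thinned, so
$$\alpha_{gt}+\alpha'_{gt}\le\frac{1\{x_{t^-}=y_{t^-}\}}{1+\mu(y_{t^-})}\Big[1+\ell+\frac{1\{x_t=y_t\}}{p_t(y_t\mid y_{t^-})}\Big].$$
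For $x\sim P$, the right side has conditional mean at most $2+\ell$ given the earlier nodes. Its unconditional mean is at most $(2+\ell)/n$. Integrating from the last node backwards, any nonempty product of these bounds over distinct $t$ has mean at most $(2+\ell)^L/n$. Hence
$$2\int w_y\,d\nu_\tau\le C\ell^Lm_0/n\le\delta .$$

By (10), the two remainders
$$\mathcal Z(\omega)-1-\sum_g\{\mathcal Z(g)-1\},\qquad \mathcal A(\omega)-\mathcal A(\emptyset)-\sum_g\{\mathcal A(g)-\mathcal A(\emptyset)\}$$
have mean absolute value at most $C\delta^2$. By (5) and (6),
$$Q_\omega\varphi_\omega=\frac{\mathcal A(\omega)}{\mathcal Z(\omega)}=\mathcal A(\omega)-\mathcal A(\emptyset)\{\mathcal Z(\omega)-1\}+O(\delta^2).$$
Together these prove (13).

**Step 6: conclusion.** Given $\omega$, the estimator $\hat P\varphi_\omega$ is unbiased. The covariance in (12) therefore equals
$$\mathsf E_\tau\{R(\hat P-Q_\omega)\varphi_\omega\}+\operatorname{Cov}_\tau(\mathsf E_{Q_\omega}R,\Delta).$$
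By (13), the second term is at most $C\|R\|_*\delta^2$ in absolute value.

In the first term, write $\varphi_\omega-\varphi=(\varphi_\omega-\varphi_\emptyset)-r$. Lemma 1, with (6) and (3), gives
$$v_n(Q_\omega,\varphi_\omega-\varphi_\emptyset)\le C\delta,\qquad v_n(Q_\omega,r)\le C/\ell+C\delta .$$
By the Cauchy–Schwarz inequality, replacing $\varphi_\omega$ by $\varphi$ costs at most $C\|R\|_*(n\ell)^{-1/2}$. ∎

### A.4 Minimax bounds and efficiency gains

*Proof of Theorem 1.* Small $n$ are covered by enlarging $C$. The upper bound follows from Lemma 1. For the lower bound we integrate a differential identity, in the manner of Hodges and Lehmann (1951).

We may assume $|T|\le1$. Since $v_n\le1$, we may also assume that the normalized maximal risk of $T$ is at most 2. Then $R=\sqrt n(T-\hat P\varphi)$ satisfies $\|R\|_*\le3$ and $\|R\|_\infty\le2\sqrt n$.

Let $\bar{\mathsf E}$ average $\mathsf E_\tau$ over $\tau\in[0,\beta]$. Integrating Proposition 1 gives
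$$\big|\bar{\mathsf E}\{R\sqrt n(\hat P\varphi-Q\varphi)\}\big|\le\frac{6\sqrt n}{\beta}+C\ell^{-1/2}\le C\ell^{-1/2}.$$
Expand the square, drop $R^2$, and apply part 3 of Lemma 1:
$$\bar{\mathsf E}\,n(T-Q\varphi)^2\ge\bar{\mathsf E}\,v_n(Q,\varphi)-C\ell^{-1/2}\ge v_n(P,\varphi)-C\ell^{-1/2}.$$
The maximal risk is at least this average. The theorem holds with $c=\epsilon/(12L+8)$. ∎

*Proof of Theorem 3.* Constants may now also depend on $c_0$, $\Theta$ and the range of $(B,H)$. Consider $(Q,\eta')$ in the neighborhood, with estimand $\theta'$.

The estimates of $Q(B=\cdot)$ and $\eta'$ have errors of order $n^{-1/2}$ in $L^4$. For the former, this follows from Lemma 1 and Jensen's inequality. With probability $1-O(n^{-2})$, all estimated cells exceed $c_0/2$. A Taylor expansion of $\Theta$ therefore gives, uniformly over the neighborhood,
$$\hat\theta-\theta'=(\hat P-Q)\mathsf D_1+\frac1n\sum_i\{\mathsf D(O^i)-\mathsf E_{\eta'}(\mathsf D\mid B^i)\}+O_{L^2}(n^{-1+\epsilon}). \tag{14}$$
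The second term has mean zero given all the $X^i$, so the two terms are uncorrelated. Part 3 of Lemma 1 now gives the upper bound.

For the lower bound, apply Proposition 1 to the bounded function $\mathsf D_1$. Pair the prior at $\tau$ with $\eta_\tau\propto\eta\exp(\tau\mathsf D/n)$, which stays in the neighborhood. The sample score of $\eta_\tau$ in $\tau$ is the second term of (14).

Take $R=\sqrt n(T-\hat\theta)$, where we may assume that $|T|\le1$ and that the normalized risk of $T$ is bounded. Apply the proposition to $\mathsf E_{\eta_\tau}(R\mid X^1,\dots,X^n)$ with $\eta_\tau$ held fixed. The chain rule and (14) give
$$\frac d{d\tau}\mathsf E_\tau R=\mathsf E_\tau\{R(\hat\theta-\theta')\}+O\{(n\ell)^{-1/2}\}.$$
The rest follows the proof of Theorem 1. ∎

*Proof of Corollary 1.* Here $\mathsf D_1=(1-S)\{f(U)-\theta\}/\pi_0$. Its interaction in the chain $(S,V,U)$ is
$$\{e_S(V)-S\}\,[f(U)-\mathsf E\{f(U)\mid V\}]/\pi_0 .$$
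The conditional second moment of this interaction given $V$ is $G(V)$. The exact case of Theorem 2 gives the formula. ∎

### A.5 Weak convergence

Fix a bounded $\varphi$, and let $\mathcal F_i$ be generated by $X^1,\dots,X^i$. The martingale differences of $\Phi$ are
$$d_i=\mathsf E(\nabla_i\Phi\mid\mathcal F_i)-\mathsf E(\nabla_i\Phi\mid\mathcal F_{i-1}).$$
They are bounded by Lemma 1. Their total conditional variance $\Sigma=\sum_i\mathsf E(d_i^2\mid\mathcal F_{i-1})$ has mean $nv_n$.

Put $a_{ij}=\mathsf E(|\nabla_i\nabla_j\Phi|\mid\mathcal F_{i-1})$. Replacing $X^j$ by an independent copy changes $\Sigma$ by at most $C\sum_{i>j}(a_{ij}+a'_{ij})$, where primes refer to the altered sample. By the tower property and Lemma 1,
$$\mathsf E\Big(\sum_{i>j}a_{ij}\Big)^2\le2\sum_{i>j}\mathsf E\Big(a_{ij}\sum_{k\ge i}|\nabla_k\nabla_j\Phi|\Big)\le C .$$
The Efron–Stein inequality gives $\operatorname{Var}\Sigma\le Cn$. Hence $\Sigma/n-v_n\to0$ in probability.

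A martingale array with uniformly vanishing increments is asymptotically $N(0,v)$ if its total conditional variance tends to $v$ in probability (Hall and Heyde, 1980, Corollary 3.1). So $\sqrt n(\hat P-P)\varphi\xrightarrow{d}N(0,v)$ along any subsequence on which $v_n\to v$.

Apply this to the first term of (14). Given the $X^i$, the second term averages independent, bounded, centered variables. Their mean conditional variance is $\mathsf E(\mathsf D-\mathsf D_1)^2+o_P(1)$. Conditioning in the characteristic function along subsequences gives $\sqrt n(\hat\theta-\theta)/\sigma_n\xrightarrow{d}N(0,1)$.

Finally, for fixed $\varphi$, identity (1) gives $\mathsf E\hat v=(1-1/n)v_n$. By Lemma 1, changing one subject changes $\hat v$ by at most $C/n$. Thus $\mathsf E(\hat v-v_n)^2\le C/n$. Both $\hat v$ and $v_n$ are uniformly bounded quadratic forms on the finite-dimensional space of functions of $B$. Since $\hat{\mathsf D}$ and $\hat{\mathsf D}_1$ are consistent, $\hat\sigma^2-\sigma_n^2\to0$ in probability. ∎
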